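\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{C_{\sf coop}}

\title{High-SNR Feedback Capacity of the Two-Transmitter Gaussian Multicast Channel: Two Receivers versus Three Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two classes of two-transmitter Gaussian multicast channels with feedback, we determine how fast the sum capacity approaches the full-cooperation capacity as the power $P$ grows with the gains fixed. To leading order, the Cover-Leung inner bound loses $\nu/\sqrt P$ and the cut-set bound loses $\nu/(2\sqrt P)$, for an explicit constant $\nu$. With two receivers, or with a rank-one channel matrix, we show that the true loss is $\nu/((1+\kappa)\sqrt P)$, where $\kappa$ is the absolute cosine of the angle between the transmitters' gain vectors. In contrast, if $\nu>0$ and three receivers with pairwise non-parallel gain vectors all limit the cooperative rate, the loss is $\nu/\sqrt P$ whatever the value of $\kappa$: no code improves on the Cover-Leung scheme at this order. Both results extend to any fixed difference between the two rates. As a consequence, adding a receiver can enlarge both known bounds and yet \emph{decrease} the sum capacity.
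\end{abstract}

\begin{IEEEkeywords}
Cover-Leung Scheme, Feedback Capacity, Gaussian Multicast Channel, Ozarow's Scheme
\end{IEEEkeywords}

\section{Introduction}

Feedback offers two ways to correlate the inputs of a multiple access channel (MAC). In the scheme of Cover and Leung~\cite{CL}, each transmitter decodes the other's message, so the inputs depend on the messages alone. In Ozarow's scheme~\cite{Ozarow}, which builds on~\cite{SK}, the transmitters send the receiver's estimation errors, so the inputs depend on the noise. For the two-user Gaussian MAC, the second way is strictly better and meets the cut-set bound.

Suh, Goela and Gastpar~\cite{SGG} introduced the Gaussian multicast channel with feedback, in which $K$ receivers each decode all messages and feed their outputs back. For two transmitters, they placed a generalized Cover-Leung region within one bit of the cut-set bound, and observed numerically that the gap is much smaller. It is natural to ask which of the two bounds is loose. The difficulty is that an input which depends on one receiver's noise is, in general, a disturbance to the others. \emph{How many receivers can share the gain of Ozarow's scheme?}

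In this paper we show that two receivers can, and that three may not. We fix the gains and let the power $P$ grow. Both bounds then approach the capacity of full cooperation. Their sum-rate losses are asymptotically $\nu/\sqrt P$ and $\nu/(2\sqrt P)$, for a constant $\nu$ defined in Section~\ref{sec:model}. For two receivers with arbitrary complex gains, and for any number of receivers when the channel matrix has rank one, we find that the true loss is $\nu/((1+\kappa)\sqrt P)$. Here $\kappa\in[0,1]$ measures the alignment of the transmitters' gain vectors. Thus both bounds are loose when $\nu>0$ and $0<\kappa<1$. Our scheme sends each receiver's noise in a direction that the other receivers cannot hear.

No such direction exists for three receivers with pairwise non-parallel gain vectors. We prove that this obstacle applies to every code: if $\nu>0$ and all three receivers limit the cooperative rate, the loss is $\nu/\sqrt P$. The proof first shows that the inputs of a good code are nearly determined by the messages. It then gives the two transmitters nearly independent noises while hardly changing what they send. The hypothesis on the three receivers is not generic. For the remaining rank-two channels with $K\ge3$ we obtain bounds, which need not match.

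{\bf Related Work:} To our knowledge, the bounds of~\cite{SGG} are the best published for this model. Wu, Minero and Wigger~\cite{WMW} showed that linear feedback schemes with a message point are suboptimal for broadcasting a common message. Their result concerns one class of codes, on a channel whose capacity is known. Kosut, Effros and Langberg~\cite{KEL} asked, for a single-receiver MAC, how much of the feedback gain requires knowledge of the noise. Our converse identifies channels on which this knowledge is available but is of no use to leading order.

Our scheme combines Ozarow's sign alternation with an outer block Markov code. Lapidoth and Wigger~\cite{LW} used concatenations of this kind for noisy feedback, and the placement of guarded digits in an expanding state follows Sahai and Mitter~\cite{SM}. Our first outer bound is an instance of the parallel-channel method of Hekstra and Willems~\cite{HW}; see~\cite{TU,GK} for Gaussian dependence balance bounds. Our second outer bound uses a conditionally independent copy, as in~\cite{ZY}, and Lieb's route from Young's inequality to the entropy power inequality~\cite{Lieb}.

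\section{Model}
\label{sec:model}

At time $i$, the vector of the $K$ received signals is
\begin{align*}
Y_i=\sqrt P\,GX_i+Z_i,\qquad X_i=(X_{1i},X_{2i})^t,
\end{align*}
where the $Z_i\sim{\cal CN}(0,I_K)$ are i.i.d. The matrix $G\in\mathbb C^{K\times2}$ has columns $g_1,g_2$ and rows $G_k=(g_{1k},g_{2k})$. We assume throughout that no row or column is zero. The messages $W_m\in\{1,\dots,e^{NR_m}\}$ are independent and uniform. The input $X_{mi}$ is a function of $(W_m,Y^{i-1})$, and $\frac1N\sum_iE|X_{mi}|^2\le1$. Receiver $k$ decodes $W=(W_1,W_2)$ from its own outputs $Y_k^N$. We write $\cal C$ for the capacity region under vanishing average error probability. Logarithms are natural, and asymptotic notation refers to $P\to\infty$ with $G$ fixed.

For complex $\rho$ with $|\rho|\le1$ and for $0\le r\le1$, let
\begin{align*}
K_\rho=\begin{bmatrix}1&\rho\\ \bar\rho&1\end{bmatrix},\qquad
f_k(\rho)=G_kK_\rho G_k^*,\qquad f=\min_kf_k,\qquad \phi(r)=\max_{|\rho|\le r}f(\rho).
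\end{align*}
The function $\phi$ is positive, nondecreasing and concave. We denote its left derivative at $1$ by $\phi'(1)$. If both transmitters knew both messages, the sum capacity would be $\Cc=\log(1+P\phi(1))$. Define
\begin{align*}
S_m=\|g_m\|^2,\qquad \kappa=\frac{|g_1^*g_2|}{\sqrt{S_1S_2}},\qquad \nu=\frac{\phi'(1)}{\sqrt{\phi(1)S_1S_2}}.
\end{align*}
If $\nu>0$, the maximizers of $f$ form a convex subset of the unit circle, so there is only one, say $\rho_\star$. We then call receiver $k$ a \emph{bottleneck} if $f_k(\rho_\star)=\phi(1)$. For positive gains we have $\nu>0$ and $\rho_\star=1$, and the bottlenecks are the receivers that minimize $g_{1k}+g_{2k}$.

Let $C_{\sf sum}$ be the sum capacity. For real $x$, let $C(x)$ be the largest sum rate in $\cal C$ on the line
\begin{align}
\label{eq:line}
R_1-R_2=\log(S_1/S_2)+2x.
\end{align}
We study the normalized losses
\begin{align*}
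\Gamma(x)=\sqrt P\,(\Cc-C(x)),\qquad \Gamma_{\sf sum}=\sqrt P\,(\Cc-C_{\sf sum}).
\end{align*}

\section{Main Results}

Let ${\cal R}(\alpha_1,\alpha_2)$ be the set of rate pairs such that
\begin{align}
R_m&\le\log(1+\alpha_mPS_m\sigma_m^2),\quad m=1,2,\label{eq:ind}\\
R_1+R_2&\le\log(1+Pf(\rho)),\label{eq:sum}
\end{align}
for some $\sigma_1^2,\sigma_2^2\in[0,1]$ and some $\rho$ with $|\rho|^2\le(1-\sigma_1^2)(1-\sigma_2^2)$.

\begin{theorem}[Inner and Outer Bounds]
\label{thm:bounds}
For every $G$, $P$ and $t>0$,
\begin{align*}
{\cal R}(1,1)\subseteq{\cal C}\subseteq{\cal R}(1+\kappa t,\,1+\kappa/t).
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:bounds}.
\end{IEEEproof}

The inner bound is the generalized Cover-Leung region of~\cite{SGG}, evaluated with general Gaussian inputs.\footnote{The sum-rate expression in~\cite{SGG} involves only the magnitudes of the gains. It agrees with (\ref{eq:sum}) for nonnegative gains, but in general the phases must be kept. For the rows $(1,1)$ and $(1,-1)$, no correlation helps both receivers.} The high-SNR behavior of both bounds is described by the function
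\begin{align*}
\psi_\kappa(x)=\begin{cases}\dfrac{\cosh x-\kappa}{1-\kappa^2},&\kappa e^{|x|}<1,\\[2mm] e^{|x|}/2,&\text{otherwise.}\end{cases}
\end{align*}
Note that $\psi_0(x)=\cosh x$ and $\psi_\kappa(0)=1/(1+\kappa)$.

\begin{corollary}
\label{cor:sandwich}
For every $G$ and every fixed $x$,
\begin{align*}
\nu\psi_\kappa(x)-o(1)\le\Gamma(x)\le\nu\psi_0(x)+o(1),\qquad
\frac{\nu}{1+\kappa}-o(1)\le\Gamma_{\sf sum}\le\nu+o(1).
\end{align*}
The upper estimates are achieved within ${\cal R}(1,1)$.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:expansion}.
\end{IEEEproof}

Our two main theorems show that each end of this range occurs.

\begin{theorem}[Two Receivers]
\label{thm:two}
Suppose that $K\le2$ or that $G$ has rank one. Then for every fixed $x$,
\begin{align*}
\Gamma(x)\to\nu\psi_\kappa(x),\qquad \Gamma_{\sf sum}\to\frac{\nu}{1+\kappa}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
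See Section~\ref{sec:two}.
\end{IEEEproof}

Call a set of receivers \emph{doubly spanning} if it is nonempty and its rows still span $\mathbb C^2$ after any one of them is deleted. Three receivers with pairwise non-parallel rows form such a set.

\begin{theorem}[Three Bottlenecks]
\label{thm:three}
Suppose that $\nu>0$ and that some set of bottlenecks is doubly spanning. Then for every fixed $x$,
\begin{align*}
\Gamma(x)\to\nu\cosh x,\qquad \Gamma_{\sf sum}\to\nu.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:three}.
\end{IEEEproof}

\begin{remark}
The cut-set bound consists of (\ref{eq:sum}) and $R_m\le\log(1+PS_m(1-|\rho|^2))$. The computation in Section~\ref{sec:expansion} gives it the limiting loss $\nu\psi_1(x)$, or $\nu/2$ for the sum rate. Hence on a two-receiver channel, the Cover-Leung bound behaves as if $g_1$ and $g_2$ were orthogonal, and the cut-set bound as if they were parallel. $\Box$
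\end{remark}

The next result supplies the second term in the high-SNR formula of~\cite[Corollary~2]{SGG}.

\begin{corollary}[Symmetric Capacity]
Let $G$ have the two rows $(a,b)$ and $(b,a)$ with $a,b>0$, and put ${\sf SNR}_1=Pa^2$, ${\sf SNR}_2=Pb^2$. The largest $R$ with $(R,R)\in\cal C$ is
\begin{align*}
\frac12\log\left(1+\big(\sqrt{{\sf SNR}_1}+\sqrt{{\sf SNR}_2}\big)^2\right)
-\frac{\sqrt{{\sf SNR}_1{\sf SNR}_2}}{\big(\sqrt{{\sf SNR}_1}+\sqrt{{\sf SNR}_2}\big)^3}+o(P^{-1/2}).
\end{align*}
\end{corollary}
\begin{IEEEproof}
The quantity is $C(0)/2$. Apply Theorem~\ref{thm:two} with $S_m=a^2+b^2$, $\kappa=2ab/(a^2+b^2)$ and $\phi(r)=a^2+b^2+2abr$.
\end{IEEEproof}

{\bf Cost of a Third Receiver:} Suppose that we add a receiver which leaves $f$ unchanged. In the Cover-Leung and cut-set bounds, it only increases $S_1$ and $S_2$, so both regions grow. The capacity can nevertheless fall.

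\begin{corollary}
Let $G$ have the rows $(3,2)$ and $(2,3)$. Adding a receiver with row $(4,1)$ leaves $f$ unchanged, but strictly decreases the sum capacity for all sufficiently large $P$.
\end{corollary}
\begin{IEEEproof}
On the unit disc, $f_3(\rho)=17+8\,{\rm Re}\,\rho\ge13+12\,{\rm Re}\,\rho=f(\rho)$, with equality at $\rho_\star=1$. Both channels therefore have $\phi(1)=25$ and $\phi'(1)=12$. With two receivers, $S_m=13$ and $\kappa=12/13$, so Theorem~\ref{thm:two} gives $\Gamma_{\sf sum}\to12/125=0.096$. With three, $(S_1,S_2)=(29,14)$ and all receivers are bottlenecks, so Theorem~\ref{thm:three} gives $\Gamma_{\sf sum}\to12/(5\sqrt{406})>0.119$.
\end{IEEEproof}

\section{General Bounds}

\subsection{Proof of Theorem~\ref{thm:bounds}}
\label{sec:bounds}

We use the following known result.

\begin{lemma}[{\cite[Lemma 1]{SGG}}]
\label{lem:CL}
For a discrete memoryless two-transmitter multicast channel with feedback and any distribution $p(u)p(x_1|u)p(x_2|u)$, the capacity region contains all pairs with
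\begin{align*}
R_1\le I(X_1;Y|X_2,U),\quad R_2\le I(X_2;Y|X_1,U),\quad R_1+R_2\le\min_kI(X_1,X_2;Y_k),
\end{align*}
where $Y=(Y_1,\dots,Y_K)$.
\end{lemma}

As in~\cite{SGG}, we apply it to continuous alphabets with average power constraints, through the usual quantization argument~\cite[Ch.~3]{EK}. For the inner bound, take $X=U+\tilde X$ with independent $\tilde X\sim{\cal CN}(0,\Sigma)$ and $U\sim{\cal CN}(0,K_\rho-\Sigma)$, where $\Sigma={\rm diag}(\sigma_1^2,\sigma_2^2)$.

For the outer bound, consider a code of length $N$, and put $\rho=\frac1N\sum_iE[X_{1i}\bar X_{2i}]$. Define the \emph{leakage} at receiver $k$ by
\begin{align*}
\Lambda_k=h(Y_k^N|W)-N\log\pi e=\sum_iI(X_i;Y_{ki}|W,Y_k^{i-1})\ge0.
\end{align*}
Fano's inequality and the Gaussian entropy bound give
\begin{align}
\label{eq:fano}
N(R_1+R_2-\epsilon_N)\le h(Y_k^N)-h(Y_k^N|W)\le N\log(1+Pf_k(\rho))-\Lambda_k,
\end{align}
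where $\epsilon_N\to0$. This yields (\ref{eq:sum}).

Let $(\alpha_1,\alpha_2)=(1+\kappa t,1+\kappa/t)$. The matrix ${\rm diag}(\alpha_1S_1,\alpha_2S_2)-G^*G$ has a nonnegative diagonal and zero determinant, so it equals $H^*H$ for some $H$. Append to $Y_i$ the fictitious output $\sqrt PHX_i$ plus fresh unit noise, and call the result $Y_i^+$. The enlarged channel matrix has orthogonal columns with squared norms $\alpha_mS_m$. Hence $p(y^+|x_1,x_2)$ is a function of $(x_1,y^+)$ times a function of $(x_2,y^+)$. Put $T_i=(Y_1^+,\dots,Y_{i-1}^+)$. Since $X_{mi}$ is a function of $(W_m,T_i)$, the messages are independent given $T_i$.

Set $\sigma_m^2=\frac1N\sum_iE\,{\rm Var}(X_{mi}|T_i)$. Then
\begin{align*}
N(R_1-\epsilon_N)\le\sum_iI(X_{1i};Y_i^+|W_2,T_i)\le N\log(1+\alpha_1PS_1\sigma_1^2),
\end{align*}
and likewise for $R_2$. By conditional independence, $\rho$ is also the average correlation of the conditional means $E[X_{mi}|T_i]$, whose average powers are at most $1-\sigma_m^2$. The Cauchy-Schwarz inequality gives $|\rho|^2\le(1-\sigma_1^2)(1-\sigma_2^2)$. Letting $N\to\infty$ along a subsequence completes the proof.

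\subsection{Proof of Corollary~\ref{cor:sandwich}}
\label{sec:expansion}

With a rate pair we associate the numbers $u_m=\sqrt{e^{R_m}/S_m}$, so that (\ref{eq:line}) reads $u_1/u_2=e^x$. Let $\mu=\sqrt{\phi(1)/(S_1S_2)}$. The definitions give
\begin{align}
R_1+R_2=\Cc+o(1)\quad&\Longrightarrow\quad u_1u_2=(\mu+o(1))\sqrt P,\label{eq:uu}\\
1-r=(y+o(1))\,\mu/\sqrt P\quad&\Longrightarrow\quad\log(1+P\phi(r))=\Cc-(\nu y+o(1))/\sqrt P\label{eq:exp}
\end{align}
for each fixed $y>0$.

\begin{lemma}
\label{lem:geo}
Let $u_1/u_2=e^x$ and $q=2u_1u_2\psi_\kappa(x)$. There is a $\beta\in\mathbb C^K$ with $\|\beta\|^2=q$ and $|\beta^*g_m|^2\ge S_mu_m^2$ for $m=1,2$. Moreover,
\begin{align*}
\sup_{t>0}\left\{\frac{u_1^2}{1+\kappa t}+\frac{u_2^2}{1+\kappa/t}\right\}\ge q.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Choose unit vectors $\hat g_m$ parallel to $g_m$ with $\hat g_1^*\hat g_2=\kappa$. If $\kappa e^{|x|}<1$, the equations $y_1+\kappa y_2=u_1$ and $\kappa y_1+y_2=u_2$ have a positive solution, and $u_1y_1+u_2y_2=q$. Take $\beta=y_1\hat g_1+y_2\hat g_2$ and $t=y_2/y_1$. Otherwise we may assume by symmetry that $u_2\le\kappa u_1$, so that $q=u_1^2$. Take $\beta=u_1\hat g_1$ and let $t\to0$.
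\end{IEEEproof}

For the upper estimates on the loss, take the pair on (\ref{eq:line}) with sum $\Cc$, and set $\sigma_m^2=u_m^2/P$. Then (\ref{eq:ind}) holds with $\alpha_m=1$ for this pair and all smaller ones. By (\ref{eq:uu}), the admissible $\rho$ fill a disc of radius $1-(\cosh x+o(1))\mu/\sqrt P$. Now apply (\ref{eq:exp}), and use $C_{\sf sum}\ge C(0)$.

For the lower estimates, take a pair attaining $C(x)$ or $C_{\sf sum}$. Its sum is $\Cc-o(1)$. In the outer bound we have $2(1-|\rho|)\ge\sigma_1^2+\sigma_2^2$, so (\ref{eq:ind}) gives
\begin{align*}
2P(1-|\rho|)\ge\frac{u_1^2}{1+\kappa t}+\frac{u_2^2}{1+\kappa/t}-\frac1{S_1}-\frac1{S_2}.
\end{align*}
Combine this with (\ref{eq:sum}), (\ref{eq:uu}) and (\ref{eq:exp}). For $C(x)$, optimize over $t$ by Lemma~\ref{lem:geo}. For $C_{\sf sum}$, take $t=1$ and use $u_1^2+u_2^2\ge2u_1u_2$.

\section{Achievability: Proof of Theorem~\ref{thm:two}}
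\label{sec:two}

{\bf Motivating Example:} Let $G$ have the rows $(a,b)$ and $(b,a)$ with $a,b>0$. To first order, the loss from full cooperation is proportional to the power of $X_1-X_2$. To exchange information at a high rate $\log\lambda^2$ each, the Cover-Leung transmitters make this power about $2\lambda^2/(P(a^2+b^2))$.

Suppose instead that they send $(\theta_1,\theta_2)$, and plan to send $(\lambda\theta_1,-\lambda\theta_2)$ next. The new difference is $\lambda(\theta_1+\theta_2)$. Both can estimate it from $Y_1+Y_2$ with error variance $2\lambda^2/(P(a+b)^2)$, which is smaller by the factor $1+\kappa$. They would like to subtract this estimate. If $a\ne b$, subtracting it along $(1,-1)$ exposes each receiver to the other's noise. They therefore subtract the part due to $Y_1$ along $(a,-b)$, which receiver 2 cannot hear, and the part due to $Y_2$ along $(b,-a)$, which receiver 1 cannot hear.

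The general scheme adds two steps. To keep $\theta_m$ from growing, the transmitters decode and remove its leading digit at each time. This operation almost never depends on the noise. They then superimpose a strong common signal and use Lemma~\ref{lem:CL} as an outer code.

{\bf Parameters:} By Corollary~\ref{cor:sandwich}, we may assume $\nu>0$, and it suffices to prove $\limsup\Gamma(x)\le\nu\psi_\kappa(x)$. Fix $\xi>0$. Let $(R_1^0,R_2^0)$ be the pair on (\ref{eq:line}) with sum $\Cc+2\xi$, and take the corresponding $\beta$ from Lemma~\ref{lem:geo}. Define $r$ by
\begin{align}
\label{eq:r}
1-r=(1+\xi)\frac{\|\beta\|^2}{2P}=\left((1+\xi)e^\xi\psi_\kappa(x)+o(1)\right)\frac{\mu}{\sqrt P}.
\end{align}
Since $\phi$ is strictly increasing, $\phi(r)$ is attained at some $\rho$ of modulus $r$. By rotating the phase of transmitter 2, we may assume $\rho=r$. All constants below are uniform in this rotation. Put
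\begin{align*}
\lambda_1=\beta^*g_1,\qquad\lambda_2=-\beta^*g_2.
\end{align*}
Then $\log|\lambda_m|^2\ge R_m^0$, and both $|\lambda_m|$ and $\|\beta\|$ are $\Theta(P^{1/4})$.

For each $k$ there is a bounded vector $v_k\in\mathbb C^2$ with
\begin{align}
\label{eq:zf}
(1,-1)v_k=1,\qquad G_jv_k=0\quad\text{for all }j\ne k.
\end{align}
For $K=1$ this is trivial. Otherwise pick any $j\ne k$ and let $v_k=(g_{2j},-g_{1j})^t/(g_{1j}+g_{2j})$. By hypothesis, all rows other than $G_k$ are parallel, so (\ref{eq:zf}) holds. The vector is bounded because $|g_{1j}+g_{2j}|^2=f_j(1)\ge\phi(r)-O(1-r)$.

{\bf Inner Code:} Let
\begin{align*}
L=\lceil(\log P)^2\rceil,\quad\eta=P^{-0.4},\quad\omega=P^{-0.05},\quad n_m=\left\lfloor(\tfrac12-\omega)(|\lambda_m|-1)\right\rfloor.
\end{align*}
Transmitter $m$ holds a string $d_m=(d_{m1},\dots,d_{mL})$ with $d_{m1}=0$. The other digits are independent and uniform on the Gaussian integers whose real and imaginary parts lie in $[-n_m,n_m]$. With $\zeta_m=\lambda_m/|\lambda_m|$, define
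\begin{align*}
\theta_{mi}=\eta\zeta_m^i\sum_{l=i}^Ld_{ml}|\lambda_m|^{i-l},\qquad c_{mi}=\eta\zeta_m^id_{mi}.
\end{align*}
These satisfy
\begin{align}
\label{eq:shift}
\theta_{m,i+1}=\lambda_m(\theta_{mi}-c_{mi}).
\end{align}
The real and imaginary parts of $\zeta_m^{-i}(\theta_{mi}-c_{mi})$ are at most $\eta(\frac12-\omega)$ in absolute value. Hence rounding recovers $c_{mi}$ from any estimate of $\theta_{mi}$ whose error is below $\eta\omega=P^{-0.45}$.

Both transmitters also hold vectors $U_1,\dots,U_L\in\mathbb C^2$. Write $\theta_i=(\theta_{1i},\theta_{2i})^t$ and $c_i=(c_{1i},c_{2i})^t$. Starting from $F_1=0$, they send $X_i=U_i+V_i$, where
\begin{align*}
V_i=\theta_i-F_i,\qquad
\Delta_i=Y_i/\sqrt P-G(U_i-F_i+c_i),\qquad
F_{i+1}=\sum_kv_k\bar\beta_k\Delta_{ki}.
\end{align*}
Each transmitter runs this recursion by itself. Transmitter 1 obtains $c_{2i}$ by rounding
\begin{align}
\label{eq:est}
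g_2^*\left(Y_i/\sqrt P-G(U_i-F_i)-g_1\theta_{1i}\right)/S_2,
\end{align}
and transmitter 2 proceeds symmetrically. If a transmitter computes a value $|V_{mi}|>1$, it uses $V_{mi}=0$ instead. Since $U_i$ is subtracted before the feedback is used, $V^L$ is a function of the digits and the noise only.

Let $\cal E$ be the event that $|Z_{ki}|\le P^{0.04}$ for all $k$ and all $i\le L$. Then $\Pr({\cal E}^c)\le KL\exp(-P^{0.08})$. For large $P$, induction on $i$ shows the following on $\cal E$. The estimate (\ref{eq:est}) has error $O(P^{-0.46})$, so the rounding is correct and the transmitters agree. Hence
\begin{align}
\label{eq:delta}
\Delta_i=G(\theta_i-c_i)+Z_i/\sqrt P=O(P^{-0.4}).
\end{align}
Therefore $\theta_i$, $F_i$ and $V_i$ are $O(P^{-0.15})$, and no value is replaced by zero. By (\ref{eq:zf}), (\ref{eq:shift}) and (\ref{eq:delta}), on $\cal E$ we have
\begin{align}
\label{eq:diff}
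V_{1,i+1}-V_{2,i+1}=\beta^*G(\theta_i-c_i)-\beta^*\Delta_i=-\beta^*Z_i/\sqrt P.
\end{align}
At time 1 the difference is $O(\eta)$, because $d_{m1}=0$.

{\bf Power:} Let $K_V=\frac1L\sum_iE[V_iV_i^*]$. The matrix $K_r$ has eigenvectors $(1,\pm1)^t$ with eigenvalues $1\pm r$. By (\ref{eq:r}), (\ref{eq:diff}) and $|V_{mi}|\le1$,
\begin{align*}
{\rm tr}(K_r^{-1}K_V)=\frac1L\sum_i\left(\frac{E|V_{1i}+V_{2i}|^2}{2(1+r)}+\frac{E|V_{1i}-V_{2i}|^2}{2(1-r)}\right)\le\frac1{1+\xi}+o(1).
\end{align*}
Thus $K_r-K_V\succeq0$ for large $P$. We take the $U_i$ i.i.d.\ ${\cal CN}(0,K_r-K_V)$, independent of the digits. The average second-moment matrix of the inputs is then $K_r$, so the power constraints hold.

{\bf Outer Code:} One run of the inner code is one use of a memoryless multicast channel with feedback, in which the input of transmitter $m$ is $d_m$ together with its copy of $U^L$. This channel is also defined when the two copies differ. The bound $|V_{mi}|\le1$ still holds in that case, so rare decoding errors at the transmitters have a vanishing effect on the power. We apply Lemma~\ref{lem:CL} with the auxiliary variable $U^L$.

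On $\cal E$, transmitter 2 recovers $d_1$. Fano's inequality and $(\log P)/L\to0$ give
\begin{align*}
\frac1LI(d_1;Y^L|d_2,U^L)\ge\frac{\Pr({\cal E})(L-1)\log\left((2n_1+1)^2\right)-\log2}{L}=\log|\lambda_1|^2-o(1)\ge R_1^0-o(1).
\end{align*}
The same holds for $d_2$. For large $P$, the individual constraints are therefore met by every pair on (\ref{eq:line}) whose sum is at most $\Cc$. The next lemma handles the sum rate.

\begin{lemma}
\label{lem:rx}
For every $k$, $\ \frac1LI(U^L,d_1,d_2;Y_k^L)\ge\log(1+Pf_k(r))-O(LP^{-0.6})$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rx}.
\end{IEEEproof}

Hence $C(x)\ge\log(1+P\phi(r))-o(P^{-1/2})$. By (\ref{eq:exp}) and (\ref{eq:r}), $\limsup\Gamma(x)\le(1+\xi)e^\xi\nu\psi_\kappa(x)$. Letting $\xi\to0$ completes the proof.

\section{Outer Bound: Proof of Theorem~\ref{thm:three}}
\label{sec:three}

The theorem follows from a bound that holds at every power. Recall that $u_m^2=e^{R_m}/S_m$.

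\begin{lemma}
\label{lem:outer}
Let $\cal A$ be a doubly spanning set of receivers. There is a constant $\gamma$, depending only on $G$, with the following property. For every $P$ and every $(R_1,R_2)\in\cal C$, some $\rho$ in the unit disc satisfies (\ref{eq:sum}) and
\begin{align}
\label{eq:outer}
\sqrt{2P(1-|\rho|)}\ge(1-\gamma s^{1/4})\sqrt{u_1^2+u_2^2}-\gamma,
\end{align}
where $s=\sum_{k\in\cal A}\left[\log(1+Pf_k(\rho))-R_1-R_2\right]$.
\end{lemma}

To deduce Theorem~\ref{thm:three}, let $\cal A$ consist of bottlenecks, and take a pair attaining $C(x)$ or $C_{\sf sum}$. Its sum is $\Cc-o(1)$, so (\ref{eq:sum}) forces $f(\rho)\to\phi(1)$. The maximizer of $f$ is unique, so $\rho\to\rho_\star$, and hence $s\to0$. Now (\ref{eq:outer}) gives
\begin{align*}
2P(1-|\rho|)\ge(1-o(1))(u_1^2+u_2^2).
\end{align*}
Here $u_1^2+u_2^2$ equals $2u_1u_2\cosh x$ on the line (\ref{eq:line}), and is always at least $2u_1u_2$. By (\ref{eq:sum}), (\ref{eq:uu}) and (\ref{eq:exp}), we get $\Gamma(x)\ge\nu\cosh x-o(1)$ and $\Gamma_{\sf sum}\ge\nu-o(1)$. Corollary~\ref{cor:sandwich} gives the reverse inequalities.

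\begin{remark}
The same argument applies when $\nu>0$ and the receivers in $\cal A$ are only nearly bottlenecks. Let $s_\star=\sum_{k\in\cal A}\log(f_k(\rho_\star)/\phi(1))$. If $\gamma s_\star^{1/4}<1$, then $\liminf\Gamma_{\sf sum}\ge\nu(1-\gamma s_\star^{1/4})^2$. $\Box$
\end{remark}

We prove Lemma~\ref{lem:outer} in three steps. Fix $P$ and a code of length $N$, with $\rho$ and $\Lambda_k$ as in Section~\ref{sec:bounds}. After a phase rotation we may assume $\rho\ge0$. Let $J_i=\sqrt PX_i+\tilde Z_i$, where the $\tilde Z_i\sim{\cal CN}(0,I_2)$ are independent of everything else. No terminal observes $J^N$. Put
\begin{align*}
\varepsilon=\frac1NI(X^N;J^N|W)=\frac1NI(Z^N;J^N|W).
\end{align*}
The two expressions agree because $X^N$ is a function of $(W,Z^N)$.

\subsection{The Messages Nearly Determine the Inputs}

\begin{lemma}
\label{lem:leak}
Let $\Lambda=\sum_{k\in\cal A}\Lambda_k$. Let $\ell$ be an integer such that $\ell\sum_{j\in{\cal A}\setminus\{k\}}G_j^*G_j\succeq I_2$ for all $k\in\cal A$. Then $N\varepsilon\le(\ell+K(\ell+1))\Lambda$.
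\end{lemma}
\begin{IEEEproof}
Let $\cal B$ be $\cal A$ or ${\cal A}\setminus\{k\}$. Given $X_i$, the output $J_i$ can be simulated from $\ell$ independent copies of $Y_{{\cal B},i}$, by least squares followed by the addition of noise. Mutual information is subadditive over conditionally independent outputs. Hence
\begin{align}
I(X^N;J^N|W,Y_{\cal B}^N)&\overset{(a)}{\le}\sum_iI(X_i;J_i|W,Y_{\cal B}^{i-1})
\le\ell\sum_i\sum_{j\in\cal B}I(X_i;Y_{ji}|W,Y_{\cal B}^{i-1})\overset{(b)}{\le}\ell\Lambda,\label{eq:span}
\end{align}
where $(a)$ and $(b)$ hold because conditioning reduces entropy and the entropy of the fresh noise is fixed.

We now omit the superscript $N$, and write $Y_{-k}$ for $Y_{{\cal A}\setminus\{k\}}$. Since $h(Y_{\cal A}|W)\ge|{\cal A}|N\log\pi e$,
\begin{align*}
I(Y_k;Y_{-k}|W)\le\sum_{j\in\cal A}h(Y_j|W)-h(Y_{\cal A}|W)\le\Lambda.
\end{align*}
Also $I(Y_k;J|W,Y_{-k})\le I(X;J|W,Y_{-k})\le\ell\Lambda$ by (\ref{eq:span}). The chain rule then gives
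\begin{align*}
I(Y_{\cal A};J|W)\le\sum_{k\in\cal A}I(Y_k;J,Y_{-k}|W)\le K(\ell+1)\Lambda.
\end{align*}
Finally, $I(X;J|W)\le I(Y_{\cal A};J|W)+I(X;J|W,Y_{\cal A})$, and (\ref{eq:span}) bounds the last term.
\end{IEEEproof}

Such an $\ell$ exists because $\cal A$ is doubly spanning. This is our only use of that hypothesis. By (\ref{eq:fano}),
\begin{align}
\label{eq:eps}
\varepsilon\le(\ell+K(\ell+1))(s+K\epsilon_N).
\end{align}

\subsection{Two Runs of the Same Code}

Given $(W,J^N)$, draw two independent samples $Z'$ and $Z''$ from the conditional law of $Z^N$. Run the code on the same messages with each noise sequence, and call the resulting inputs $X'$ and $X''$. Each run, together with $(W,J^N)$, has the law of the true system.

The derivative of mutual information with respect to the SNR of a complex Gaussian channel is the minimum mean-square error, which is nonincreasing in the SNR~\cite{GSV}. Applying this given $W$ yields $P\,E\|X^N-E[X^N|W,J^N]\|^2\le N\varepsilon$. Therefore
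\begin{align}
\label{eq:close}
P\,E\|X'-X''\|^2\le2N\varepsilon.
\end{align}

We take the view of transmitter 1 from the first run and that of transmitter 2 from the second:
\begin{align*}
A_i=\sqrt Pg_2X'_{2i}+Z'_i,\qquad B_i=\sqrt Pg_1X''_{1i}+Z''_i.
\end{align*}
By induction, $(W_1,A^{i-1})$ determines the first $i-1$ outputs of the first run, and hence also $X'_{1i}$. The analogous statement holds for $(W_2,B^{i-1})$ and the second run. With $h_0=K\log\pi e$, it follows that $h(A^N|W)=h(B^N|W)=Nh_0$. Conditioning on $J^N$ lowers each of these entropies by at most $N\varepsilon$, and makes $A^N$ and $B^N$ independent. Thus
\begin{align}
\label{eq:joint}
2N(h_0-\varepsilon)\le h(A^N,B^N|W)\le2Nh_0.
\end{align}

Let $Q$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put $A=A_Q$, $B=B_Q$ and $T=(Q,A^{Q-1},B^{Q-1})$. We have
\begin{align}
h(A,B|T)&\le R_1+R_2+2h_0,\label{eq:h1}\\
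h(A,B|W_1,T)&\ge R_2-\epsilon_N+2h_0-2\varepsilon,\label{eq:h2}\\
h(B|W_1,T)&\le h\big(B-\sqrt Pg_1X'_{1Q}\big)\le h_0+2\sqrt{2\varepsilon S_1}.\label{eq:h3}
\end{align}
Here (\ref{eq:h1}) follows from (\ref{eq:joint}) and $H(W)=N(R_1+R_2)$. Inequality (\ref{eq:h2}) follows from (\ref{eq:joint}) and Fano's inequality, since $W_2$ can be decoded from $(W_1,A^N)$. The vector in (\ref{eq:h3}) equals $Z''_Q+\sqrt Pg_1(X''_{1Q}-X'_{1Q})$. By (\ref{eq:close}), its component along $g_1$ has second moment at most $(1+\sqrt{2\varepsilon S_1})^2$. Its other $K-1$ components are unit noise.

Let $\delta=\epsilon_N+2\varepsilon+2\sqrt{2\varepsilon\max(S_1,S_2)}$. Subtracting (\ref{eq:h3}) from (\ref{eq:h2}), and repeating the argument with the runs exchanged, we obtain
\begin{align}
\label{eq:cond}
h(A|B,T)\ge R_2+h_0-\delta,\qquad h(B|A,T)\ge R_1+h_0-\delta.
\end{align}
Together with (\ref{eq:h1}), this gives
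\begin{align}
\label{eq:indep}
I(A;B|T)=h(A,B|T)-h(A|B,T)-h(B|A,T)\le2\delta.
\end{align}

\subsection{Bounding the Correlation}

The two views are nearly independent given $T$, and each has a large entropy. Their difference must therefore be large. We use the following form of the entropy power inequality.

\begin{lemma}
\label{lem:epi}
Let $D_1,D_2$ be complex random variables with finite second moments and finite $h(D_1,D_2|T)$. Let $w_1,w_2>0$ with $w_1+w_2=1$, and let $0<\tau\le1$. Then
\begin{align*}
h(D_1-D_2|T)\ge\sum_{m=1}^2w_m\big(h(D_m|T)-\log w_m\big)-\tau-\frac{I(D_1;D_2|T)}{\tau}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:epi}.
\end{IEEEproof}

Take $D_1=g_1^*B/S_1$ and $D_2=g_2^*A/S_2$. The components of $B$ orthogonal to $g_1$, and those of $A$ orthogonal to $g_2$, are unit noise. Hence (\ref{eq:cond}) implies $h(D_m|T)\ge\log(\pi e\,u_m^2)-\delta$. By (\ref{eq:indep}), $I(D_1;D_2|T)\le2\delta$. If $2\delta\le1$, Lemma~\ref{lem:epi} with $w_m=u_m^2/(u_1^2+u_2^2)$ and $\tau=\sqrt{2\delta}$ gives
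\begin{align}
\label{eq:low}
E|D_1-D_2|^2\ge\frac{e^{h(D_1-D_2|T)}}{\pi e}\ge(u_1^2+u_2^2)\,e^{-\delta-2\sqrt{2\delta}}.
\end{align}
On the other hand,
\begin{align*}
D_1-D_2=\sqrt P(X'_{1Q}-X'_{2Q})+\sqrt P(X''_{1Q}-X'_{1Q})+\frac{g_1^*Z''_Q}{S_1}-\frac{g_2^*Z'_Q}{S_2}.
\end{align*}
The power constraints, (\ref{eq:close}) and the triangle inequality give
\begin{align}
\label{eq:up}
\sqrt{E|D_1-D_2|^2}\le\sqrt{2P(1-\rho)}+\sqrt{2\varepsilon}+S_1^{-1/2}+S_2^{-1/2}.
\end{align}

Let $N\to\infty$ along a subsequence on which the original correlation $\rho$ converges. If the limiting $s$ is at least $\gamma^{-4}$, then (\ref{eq:outer}) is trivial. Otherwise, for $\gamma$ large enough, (\ref{eq:eps}) shows that eventually $2\delta\le1$, and that $\limsup\delta$ is at most a constant times $\sqrt s$. This constant depends only on $K$, $\ell$, $S_1$ and $S_2$. Comparing (\ref{eq:low}) with (\ref{eq:up}) now gives (\ref{eq:outer}). The conclusion passes to the closure of the achievable pairs by compactness. This proves Lemma~\ref{lem:outer}.

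\section{Conclusion}

We found the leading high-SNR loss from full cooperation for two classes of two-transmitter multicast channels with feedback. With two receivers or a rank-one channel matrix, inputs that depend on the noise divide the sum-rate loss of the Cover-Leung scheme by $1+\kappa$, and this is optimal. With $\nu>0$ and a doubly spanning set of bottlenecks, no code reduces that loss to leading order.

Three questions remain open: (1) the limiting loss for the other rank-two channels with $K\ge3$; (2) whether the Cover-Leung sum rate is exactly optimal at large finite $P$ under the hypothesis of Theorem~\ref{thm:three}; (3) the extension to more than two transmitters.

\appendices

\section{Proof of Lemma~\ref{lem:rx}}
\label{app:rx}

Write $Y_k^L=\tilde U+\tilde Y$, where $\tilde U_i=\sqrt PG_kU_i$ and $\tilde Y_i=\sqrt PG_kV_i+Z_{ki}$. The vector $\tilde U\sim{\cal CN}(0,\sigma^2I_L)$ is independent of the digits and the noise. Since $V_i$ is independent of $Z_i$,
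\begin{align}
\label{eq:total}
\sigma^2+\tfrac1LE\|\tilde Y\|^2=1+Pf_k(r).
\end{align}
As $K_V\to0$, we have $\sigma^2=\Theta(P)$. Call a quantity \emph{negligible} if it decays faster than every power of $P$. The probability $p=\Pr({\cal E}^c)$ is negligible. So is $E[\|\tilde Y\|^21_{{\cal E}^c}]$, by $|V_{mi}|\le1$ and the Cauchy-Schwarz inequality.

{\bf Conditional Entropy:} On $\cal E$, (\ref{eq:zf}) gives $G_kF_{i+1}=(G_kv_k)\bar\beta_k\Delta_{ki}$. By (\ref{eq:delta}), for fixed digits $\tilde Y$ is therefore an affine function of $Z_k^L$ alone. Its matrix is lower triangular with unit diagonal. Hence $h(\tilde Y|d_1,d_2,{\cal E})=h(Z_k^L|{\cal E})\le L\log\pi e$. Conditioning on the indicator of $\cal E$ gives
\begin{align}
\label{eq:hc}
h(Y_k^L|U^L,d_1,d_2)\le L\log\pi e+H(1_{\cal E})+pL\log\frac{\pi e\,E\|\tilde Y\|^2}{pL}.
\end{align}
The last two terms are negligible.

{\bf Output Entropy:} Let $\mathsf D$ be the relative entropy of the law of $\tilde U+\tilde Y$ with respect to the law of $\tilde U$. By (\ref{eq:total}) and $\log(1+y)\le y$,
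\begin{align}
\label{eq:ho}
h(Y_k^L)=L\log(\pi e\sigma^2)+\frac{E\|\tilde Y\|^2}{\sigma^2}-\mathsf D\ge L\log\big(\pi e(1+Pf_k(r))\big)-\mathsf D.
\end{align}
By convexity, $\mathsf D\le\mathsf D_{\cal E}+E[\|\tilde Y\|^21_{{\cal E}^c}]/\sigma^2$, where $\mathsf D_{\cal E}$ is the same relative entropy with $\tilde Y$ conditioned on $\cal E$.

Let $\tilde Y'$ and $\tilde Y''$ be independent with this conditional law. Bounding relative entropy by $\log(1+\chi^2)$ and evaluating the Gaussian integral, we get
\begin{align*}
\mathsf D_{\cal E}\le\log E\exp\left(2\,{\rm Re}\langle\tilde Y',\tilde Y''\rangle/\sigma^2\right).
\end{align*}
On $\cal E$, the vector $\tilde Y$ is linear in the digits and the noise, whose joint conditional law is symmetric. The exponent therefore has mean zero. Also $\|\tilde Y\|^2=O(LP^{0.7})$ on $\cal E$, so the exponent is bounded by $O(LP^{-0.3})$. Hoeffding's lemma gives $\mathsf D_{\cal E}=O(L^2P^{-0.6})$. Subtracting (\ref{eq:hc}) from (\ref{eq:ho}) and dividing by $L$ completes the proof.

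\section{Proof of Lemma~\ref{lem:epi}}
\label{app:epi}

Let $p_1,p_2,p_3$ be probability densities on $\mathbb C=\mathbb R^2$, and let $b_1,b_2,b_3\in(0,1]$ have sum 2. The sharp Young inequality~\cite{Beckner,BL} states that
\begin{align*}
\log\iint p_1(y)^{b_1}p_2(z)^{b_2}p_3(y-z)^{b_3}\,dy\,dz\le M:=\sum_{j=1}^3\big[(1-b_j)\log(1-b_j)-b_j\log b_j\big].
\end{align*}
We pass to its entropic form as in~\cite{CC}. For each value of $T$, let the $p_j$ be the conditional densities of $D_1$, $D_2$ and $D_1-D_2$. Divide the integrand by the conditional joint density of $(D_1,D_2)$, apply Jensen's inequality, and average over $T$. This gives
\begin{align}
\label{eq:young}
h(D_1,D_2|T)\le b_1h(D_1|T)+b_2h(D_2|T)+b_3h(D_1-D_2|T)+M.
\end{align}
Choose $b_m=1-\tau w_m$ for $m=1,2$, and $b_3=\tau$. From the series $(1-y)\log(1-y)=-y+\sum_{n\ge2}\frac{y^n}{n(n-1)}$, we obtain
\begin{align*}
M=\tau\sum_mw_m\log w_m+\sum_{n\ge2}\frac{\tau^n(1-w_1^n-w_2^n)}{n(n-1)}\le\tau\sum_mw_m\log w_m+\tau^2.
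\end{align*}
The left side of (\ref{eq:young}) equals $h(D_1|T)+h(D_2|T)-I(D_1;D_2|T)$. Rearranging and dividing by $\tau$ completes the proof.

\end{document}
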